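# The Secondary Optimization Problem with a Budget: Matching Bounds on Pure Dynamic Programming for Every Interaction Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*— The least computation effort with which pure dynamic programming (DP) can solve a nonconvex resource allocation problem is determined for every interaction graph. A pure DP is a fixed sequence of additions and minimizations of cost values. Let each decision variable take |C| values and let the budget axis have |B| values. In a tree decomposition of the interaction graph, charge $|C|^{s}|B|^{d-1}$ to a bag with $s$ variables and $d$ neighboring bags, and let $W$ be the largest charge in the best decomposition. It is shown that, for worst-case resource functions, the optimal effort equals $W$ up to a factor polynomial in the numbers of variables and objective components. The factor is independent of |B| and |C|, and no complexity hypothesis is used. Thus $W$ replaces the secondary optimization problem of Bertelè and Brioschi when a budget is present. Among the consequences, the worst-case dependence on |B| and |C| in the bounds of Sou, Sandberg and Johansson can be improved by the factor min{|B|,|C|}, and no pure DP improves it further.**

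## I. Introduction

### A. Problem Statement

Sou, Sandberg and Johansson [1] study DP procedures for the resource allocation problem

$$\begin{aligned}\underset{x_1,\dots,x_n\in C}{\text{minimize}}\quad&\sum_{k=1}^m F_k(x_{X_k})\\ \text{subject to}\quad&\sum_{j=1}^n g_j(x_j)\le b.\end{aligned}\tag{1}$$

Here the variables are identified with their indices in $V=\{1,\dots,n\}$, where $n\ge2$. The sets $X_k\subseteq V$ are nonempty and cover $V$, and each $F_k$ is an arbitrary table of nonnegative costs. The domain $C$ has $q:=|C|\ge2$ elements. The budget $b$ and all values of the $g_j$ belong to $B=\{0,1,\dots,|B|-1\}$. Two variables are adjacent in the interaction graph $H$ if some $X_k$ contains both.

A *pure DP*, or tropical circuit [2], [3], is a sequence of *gates*. Each gate is a table entry, the sum of two earlier gates, or the minimum of two earlier gates. The last gate must equal the optimal value of (1) for all nonnegative tables. The sequence may depend in any way on the $X_k$, the $g_j$ and $b$, but not on the costs. Constants $0$ and $\infty$ can be eliminated and are not used. The *effort* is the number of gates.

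Given $X_1,\dots,X_m$, $B$ and $C$, let $L$ be the effort of the best pure DP, maximized over all $g_j$ and $b$ for which (1) is feasible. The problem considered here is to determine $L$.

### B. Motivations

Without a budget, nonserial DP is organized by the secondary optimization problem of Bertelè and Brioschi [4], whose value is the treewidth of $H$. With a budget, the serial case takes effort $O(n|B|q^2)$. In [1], effort $O(n|B|^2q^2)$ is obtained for trees. For a graph with a feedback vertex set of size $f$, the dependence on $B$ and $C$ is $|B|^2q^{f+2}$. All of these procedures are pure.

The authors of [1] observe that their effort depends on the order in which leaves are absorbed, and they leave this order unoptimized. They also call for further study of their approach, which they compare with [4] on examples. Both issues are parts of one question: what is the best way to organize DP on a given graph when there is a budget?

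Several other organizations are known. Knapsack problems can be solved over tree decompositions with a quadratic pseudopolynomial factor [5]. On trees this factor can be made linear for precedence constraints [6], and for constraints given by tree automata at the price of repeated recursive calls [7]. For very large budgets there is the meet-in-the-middle method [8].

The closest lower bound is due to Komarath, Pandey and Rahul [9]. They show that treewidth gives the exact exponent of the monotone circuit complexity of homomorphism polynomials. This corresponds to (1) with a fixed graph and no budget. Lower bounds on pure DP in terms of width are also known for independent sets [10] and connectivity problems [11], again without a budget.

### C. Contributions of the Paper

A *decomposition* of $H$ is a tree $T$ of maximum degree at most three, with a *bag* $S_u\subseteq V$ at each node $u$. Every variable and every edge of $H$ must lie in some bag, and the bags containing any one variable must form a connected subtree. It is standard that every clique, and hence every $X_k$, then lies in a bag. The least possible size of the largest bag is $\mathrm{tw}(H)+1$, and it is $\mathrm{pw}(H)+1$ if $T$ must be a path. These define treewidth and pathwidth.

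The proposed secondary optimization problem is

$$W:=\min_{(T,S)}\ \max_{u\in T}\ q^{|S_u|}\,|B|^{\deg(u)-1},\tag{2}$$

where the minimum is over decompositions with at least two nodes. Two copies of the bag $V$ show that $W\le q^n$. The main result is that, for all $X_1,\dots,X_m$, $B$ and $C$,

$$\frac{W}{(8n)^{303}}\ \le\ L\ \le\ O\big((m+n)W\big).\tag{3}$$

The upper bound, in Section II, is a careful count for a standard procedure. The contribution is the lower bound, in Section III. It applies to each individual graph and each size of the budget axis. For a fixed graph it determines $L$ up to a constant factor. Since the loss is polynomial in $n$, it also applies to binary variables on growing graphs.

The proof counts the solutions that pass through a gate, as in [2], [9]. Two further ingredients are needed. The first converts the way a program assembles any one solution into a candidate for (2). The second is a choice of resource functions whose partial sums are well spread on all subsets of the variables simultaneously, with only polynomial loss.

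Section IV evaluates (2) for trees, for graphs with a given feedback vertex set size, for graph classes and for very large budgets. It also gives a single graph on which the optimal effort alternates many times between nearly linear and nearly quadratic growth in $|B|$.

## II. Dynamic Programming with a Given Decomposition

Take a decomposition that attains (2). The procedure is as follows.

**step 0 (initialization):**

- Assign each $F_k$ to a node whose bag contains $X_k$, and each $g_j$ to a node whose bag contains $j$.
- While there are more than two nodes, delete any leaf and bypass any node of degree two to which nothing is assigned.
- Root the tree at a leaf $u_0$.

**step 1 (tables):** Process the nodes $u\ne u_0$ from the bottom up. Let $a$ be an assignment to the variables shared by $S_u$ and the parent bag, and let $c\in B$. Compute

$$J_u(a,c)=\min\Big\{\sum_{F_k\text{ at }u}F_k(y_{X_k})+\sum_{w\text{ child of }u}J_w(y_{S_w\cap S_u},c_w)\Big\}.\tag{4}$$

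The minimum is over $y\in C^{S_u}$ extending $a$ and over $c_w\in B$ such that

$$\sum_{g_j\text{ at }u}g_j(y_j)+\sum_w c_w=c.$$

An entry with no terms is not created, and terms referring to such an entry are omitted.

**step 2 (root):** Let $w$ be the child of $u_0$. For each $a$, compute the running minima of the existing entries $J_w(a,c)$ in increasing order of $c$. For each $y\in C^{S_{u_0}}$, take the running minimum that corresponds to the remaining budget, if there is one, and add the components assigned to $u_0$. Return the least result.

**Theorem 1:** The procedure is a pure DP for (1) with effort $O((m+n)W)$.

*Proof:* Step 0 preserves the decomposition property and increases no degree. Afterwards, either there are two nodes or every node of degree at most two has something assigned to it. Hence at most $2(m+n)$ nodes remain.

A variable occurring below two children of $u$, or both below $u$ and elsewhere, belongs to $S_u$. By induction, $J_u(a,c)$ is therefore the least cost of the components assigned to the subtree of $u$, given $a$ and given that the resource functions assigned to this subtree sum to $c$. Thus step 2 returns the optimum. Which entries and terms exist does not depend on the costs.

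Over all $(a,c)$, (4) has at most $q^{|S_u|}|B|^{\deg(u)-1}\le W$ terms. If $m_u$ components are assigned to $u$, each term needs $O(m_u+1)$ gates. Step 2 scans at most $W$ entries and forms at most $W$ terms. Summing over the nodes gives the bound. ■

## III. Lower Bound with Arbitrary Interaction Graph

For $P\subseteq V$ write $\sigma_P(x)=\sum_{j\in P}g_j(x_j)$. Call $x$ *tight* if $\sigma_V(x)=b$. The *entries of* $x$ are the $m$ table entries $F_k(x_{X_k})$.

A *parse tree* of a pure DP is obtained by unfolding the last gate, keeping both operands of every addition and one operand of every minimization. Its leaves are table entries. The output equals the minimum, over all parse trees, of the sum of the leaves. A parse tree whose leaves are exactly the entries of $x$, each occurring once, is a *parse tree of* $x$. The first lemma is standard [2], [3].

**Lemma 1:** The leaves of every parse tree include all entries of some feasible assignment. Every feasible assignment has a parse tree.

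*Proof:* Give cost 0 to the leaves of a parse tree and cost 1 to all other entries. The output is 0, which proves the first claim.

Next, give cost 1 to the entries of a feasible $x$ and cost $m+1$ to all others. The optimum is $m$. A parse tree of value $m$ has $m$ leaves, all of them entries of $x$. By the first claim they are distinct. ■

For $I\subseteq\{1,\dots,m\}$, let $\partial I$ be the set of variables occurring both in some $X_k$ with $k\in I$ and in some $X_k$ with $k\notin I$. Let $I^\circ$ be the set of variables occurring only in sets $X_k$ with $k\in I$.

**Lemma 2:** Suppose that a gate occurs in parse trees of tight assignments $x$ and $y$. Let $I$ and $I'$ be the sets of indices of the leaves below the two occurrences. Then $I=I'$, the assignments agree on $\partial I$, and $\sigma_{I^\circ}(x)=\sigma_{I^\circ}(y)$.

*Proof:* Exchange the two subtrees. This gives two parse trees with $2m$ leaves in total. By Lemma 1 each has at least $m$ leaves. Hence each has exactly $m$ and is a parse tree of a feasible assignment.

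One of them has the entries of $x$ for $k\notin I$ and those of $y$ for $k\in I'$. Every index occurs once, so $I=I'$. These entries belong to one assignment, so $x$ and $y$ agree on $\partial I$. The two new assignments consume $b\pm(\sigma_{I^\circ}(x)-\sigma_{I^\circ}(y))$. Both are feasible, so the difference is zero. ■

The hard instance will use resource values below a number $p$, chosen as follows. If $|B|<4n$, let $p=1$. Otherwise let

$$\eta=\min\Big\{\frac{2q^n}{W},\ \frac{|B|}{2n}\Big\}\ge2,$$

and let $p$ be a prime with $\eta<p\le2\eta$. Such a prime exists by Bertrand's postulate, and it is odd. In both cases

$$n(p-1)\in B\qquad\text{and}\qquad q^n/p\ge W/4.\tag{5}$$

For adjacent nodes $u,w$ of a decomposition, let $P(u,w)$ be the set of variables that occur only in bags on the side of $w$ of the edge $uw$. For each $u$, the bag $S_u$ and the sets $P(u,w)$ partition $V$. Define

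$$\lambda(u)=\frac{q^{|S_u|}}{p}\prod_{w\text{ adjacent to }u}\min\{p,\ q^{|P(u,w)|}\}.\tag{6}$$

**Lemma 3:** Every decomposition has a node $u$ with $\lambda(u)\ge W/(16n^2)$.

*Proof:* Say that $u$ *points to* a neighbor $w$ if $q^{|P(u,w)|}>p$. If some node $u$ points to no neighbor, then $\lambda(u)=q^n/p$, and (5) gives the claim. Otherwise, since a tree has more nodes than edges, the two ends of some edge point to each other. Call such an edge *heavy*, and fix one heavy edge $e=u_1u_2$.

The first step is to show that $|B|\le4np$. This is clear if $p=1$, so let $p>1$. The two bags $V\setminus P(u_1,u_2)$ and $V\setminus P(u_2,u_1)$ form a decomposition. Both are leaves, so (2) gives $W<q^n/p$. Thus $\eta<p<q^n/W$. This forces $\eta=|B|/(2n)$, and hence $|B|<2np$.

Next, if $u$ points to $w$, then every other neighbor $v$ of $u$ points to $u$, because $P(v,u)\supseteq P(u,w)$. Consequently, on every edge other than $e$, the end farther from $e$ points to the nearer end. Applying the same observation to any other heavy edge shows that all edges between it and $e$ are heavy. So the heavy edges form a subtree $T'$, and a node of $T'$ points exactly to its neighbors in $T'$.

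Contract all edges outside $T'$, merging their bags. This gives a decomposition on $T'$, with at least two nodes and with bags

$$S'_u=S_u\cup\bigcup_{w:\ uw\text{ not heavy}}P(u,w).$$

If $u$ has degree $d\in\{1,2,3\}$ in $T'$, then (6) gives $\lambda(u)=q^{|S'_u|}p^{d-1}$. Its charge in (2) is therefore $\lambda(u)(|B|/p)^{d-1}\le16n^2\lambda(u)$. Some charge is at least $W$. ■

It remains to choose the resource functions. Put $K=2(8n)^{100}$. For $x\in C^V$ and $P\subseteq V$ let

$$A_P(x)=\{y\in C^P:\ \sigma_P(y)\equiv\sigma_P(x)\pmod p\}.$$

Call $x$ *regular* if

$$|A_P(x)|\le K\max\{1,\ q^{|P|}/p\}\qquad\text{for all }P\subseteq V.\tag{7}$$

**Lemma 4:** If $p=1$ or $p$ is an odd prime, then there are functions $g_j:C\to\{0,\dots,p-1\}$ for which at least half of all $x\in C^V$ are regular.

The proof is given in the Appendix.

**Theorem 2:** For all $X_1,\dots,X_m$, $B$ and $C$, there are $g_j:C\to B$ and $b\in B$ such that (1) is feasible and every pure DP for it has effort at least $W/(8n)^{303}$.

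*Proof:* Take $p$ as above and the $g_j$ from Lemma 4. By (5), $\sigma_V$ takes at most $np$ values, all in $B$. Hence $b$ can be chosen so that the set $G$ of regular tight assignments satisfies

$$|G|\ge\frac{q^n}{2np}.\tag{8}$$

Consider any pure DP for this instance. For each $x\in G$, fix a parse tree of $x$ and bypass its minimization nodes. What remains is a rooted binary tree whose leaves correspond to $X_1,\dots,X_m$. Put a variable $j$ in the bags of the smallest subtree connecting the leaves with $j\in X_k$. This gives a decomposition of $H$, which may depend on $x$. Choose a node $u$ by Lemma 3, and *attach* $x$ to the gate at $u$.

Fix a gate. All assignments attached to it have the same bag $S_u$, the same values on $S_u$, the same sets $P(u,w)$ and the same sums $\sigma_{P(u,w)}$. This is verified for the two possible kinds of gate.

- Suppose the gate is an entry of $F_k$. Then $S_u=X_k$, and the entry specifies the values on $X_k$. Tightness determines the sum over $V\setminus X_k$.
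- Suppose the gate is an addition. Let $I_1,I_2$ be the index sets below its two operands. Then $S_u=\partial I_1\cup\partial I_2$, and the sets $P(u,w)$ for the children are $I_1^\circ$ and $I_2^\circ$. Lemma 2, applied to each operand, determines these sets, the values on $S_u$ and the two sums. The remaining variables form the set for the parent, if there is one, and tightness determines their sum.

Let $x$ be one assignment attached to the gate. Any other agrees with $x$ on $S_u$, and its restriction to each $P(u,w)$ lies in $A_{P(u,w)}(x)$. Since $x$ is regular and $u$ has at most three neighbors, the number of attached assignments is at most

$$K^3\prod_w\frac{q^{|P(u,w)|}}{\min\{p,q^{|P(u,w)|}\}}=\frac{K^3q^n}{p\,\lambda(u)}\le\frac{16n^2K^3q^n}{pW}.$$

By (8), the number of gates is at least $W/(32n^3K^3)\ge W/(8n)^{303}$. ■

Theorems 1 and 2 together give (3).

**Remark 1:** For a fixed graph the Appendix is not needed. With independent uniform values $g_j(c)$, the expectation of $|A_P(x)|$ is at most $1+q^{|P|}/p$. Markov's inequality and a union bound then give Lemma 4 with $2^{n+2}$ in place of $K$. The Appendix replaces this exponential loss by a polynomial one.

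## IV. Optimal Effort with Tree and Other Interaction Graphs

By (3), questions about the optimal effort become questions about (2). A variable is called *universal* if it is adjacent to all others.

**Lemma 5:** Suppose that $W<q^n$, and take an optimal decomposition in (2) with the fewest nodes. Then every leaf bag contains a variable that occurs in no other bag. If $H$ is connected, no bag is empty. In addition, for any graph, adding a universal variable multiplies $W$ by $q$.

*Proof:* A leaf bag with no variable of its own is contained in the neighboring bag. If there are at least three nodes, it can be deleted. If there are two, the neighboring bag is $V$, contradicting $W<q^n$. An interior bag separates the variables belonging only to two different leaves, so it is nonempty when $H$ is connected.

Let $W'$ be the value after a universal variable is added. Putting this variable in every bag gives $W'\le qW$. If $W'=q^{n+1}$, the reverse inequality follows from $W\le q^n$. Otherwise the first claim applies to the new graph. Each leaf bag contains some variable with all its neighbors, so it contains the universal variable. That variable then lies in every bag, and deleting it gives $W\le W'/q$. ■

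**Theorem 3:** Let $H$ be a tree with pathwidth $\pi$, and write $|B|=q^\beta$.

(a) $W\le\max\{|B|q^2,\ |B|^2q\}$.

(b) Equality holds in (a) if $H$ is not a star and either $\beta\le1$ or $2\beta\le\pi$.

(c) If $\beta\ge1$ and $n>4\beta+2$, then

$$\min\{2\beta+1,\ \beta+\pi-\log_2(4\beta+2)\}\le\log_qW\le\min\{2\beta+1,\ \beta+\pi+1\}.$$

*Proof:* (a) Give each variable $j$ the bag $\{j\}$, and subdivide each edge $ij$ by a node with bag $\{i,j\}$. Split each node of degree above three into nodes of degree three with the same bag. The bags of size two have degree two, and the bound follows.

(b) Under the assumptions, the bound in (a) is at most $q^n$, because $n\ge4$ and $n\ge\pi+1$. Suppose that $W$ is smaller than this bound, and take the decomposition of Lemma 5.

If $\beta\le1$, then $W<|B|q^2\le q^3$. So interior bags have one variable and leaf bags have at most two. Every edge of $H$ is then a leaf bag and has an end of degree one. Hence $H$ is a star, a contradiction.

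If $\beta>1$, then $W<|B|^2q$. Since no bag is empty, no node has degree three. The decomposition is a path, so $W\ge q^{\pi+1}\ge|B|^2q$, again a contradiction.

(c) The upper bound follows from (a) and from a path decomposition of least width. For the lower bound, assume that $W<|B|^2q$. As in (b), the decomposition of Lemma 5 is a path. The union $Z$ of its two end bags has fewer than $4\beta+2$ variables. The interior bags, with $Z$ removed, form a path decomposition of the nonempty graph $H-Z$. Therefore

$$\log_qW\ge\beta+\mathrm{pw}(H-Z)+1.$$

Every tree has a vertex whose removal leaves at most half of its marked vertices in each component, and such a removal lowers the pathwidth by at most one. Mark $Z$ and repeat this in every component. After $\lfloor\log_2|Z|\rfloor+1$ rounds no marked vertex remains. Hence $\pi\le\mathrm{pw}(H-Z)+\log_2|Z|+1$, which gives the claim. ■

**Remark 2:** Optimizing the absorption order in [1] does not always reach the optimum. Join three paths, each with at least two edges, at a common end. The center must absorb at least two of its neighbors, and the second such step is quadratic in $|B|$. However, this tree has pathwidth two, so $W\le|B|q^3$.

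The next statement shows how far the dependence on $B$ and $C$ in [1] can be improved.

**Corollary 1:** If a minimum feedback vertex set of $H$ has size $f$, then

$$W\le\frac{|B|^2q^{f+2}}{\min\{|B|,q\}}.$$

For every $f\ge0$ and $\beta_0\ge0$ there is a fixed such graph for which equality holds for all $q$ and all $|B|\le q^{\beta_0}$.

*Proof:* The graph $H$ is a spanning subgraph of a tree with $f$ universal variables added, and deleting edges cannot increase $W$. So Theorem 3(a) and Lemma 5 give the bound.

For equality, add $f$ universal variables to a tree that is not a star and has pathwidth at least $2\beta_0$. The resulting graph contains a clique of size $f+2$, so its minimum feedback vertex set has size $f$. Theorem 3(b) and Lemma 5 apply. ■

**Corollary 2:** Let $\mathcal G$ be a class containing arbitrarily large graphs, and let (1) have one component for each variable and each edge. Call $\gamma\ge0$ *admissible* if, for some constant $a$, one has $L\le(nq)^a|B|^\gamma$ for all $H\in\mathcal G$, $B$ and $C$.

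- If $\mathcal G$ has bounded pathwidth, the least admissible exponent is 1.
- If $\mathcal G$ has bounded treewidth and unbounded pathwidth, it is 2.
- If $\mathcal G$ has unbounded treewidth, no exponent is admissible.

*Proof:* The upper bounds follow from Theorem 1 and

$$W\le|B|q^{\mathrm{pw}(H)+1},\qquad W\le|B|^2q^{\mathrm{tw}(H)+1}.\tag{9}$$

A decomposition without a node of degree three is a path, and one without an interior node has a bag of size at least $n/2$. Hence

$$W\ge q^{\mathrm{tw}(H)+1},\qquad W\ge\min\{|B|^2,q^{\mathrm{pw}(H)+1}\},\qquad W\ge\min\{|B|,q^{n/2}\}.$$

Fix $H$ and let $q\to\infty$ in Theorem 2. Take $|B|$ equal to $1$, $q^{\lfloor\mathrm{pw}(H)/2\rfloor}$ and $q^{\lfloor n/2\rfloor}$ in turn. An admissible $\gamma$ must then satisfy

$$\mathrm{tw}(H)+1\le a,\qquad(2-\gamma)\lfloor\mathrm{pw}(H)/2\rfloor\le a,\qquad(1-\gamma)\lfloor n/2\rfloor\le a$$

for all $H\in\mathcal G$. The claims follow. ■

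**Corollary 3:** Let $s\ge0$ be the largest integer such that $H$ has two disjoint sets of $s$ variables with no edge between them. If $|B|\ge q^n$, then $W=q^{n-s}$.

*Proof:* Any interior node is charged at least $q^n$, so two bags suffice in (2). Two sets form a decomposition exactly when their complements are disjoint and have no edge between them. ■

Thus, for very large budgets, meeting in the middle across a single separator is an optimal pure DP on every graph, up to the polynomial factors in (3). This includes the case $q=2$. For the knapsack problem, a lower bound near $2^{n/2}$ is known in a different model of DP [12].

Finally, the optimum in (2) can lie well below both bounds in (9).

**Example 1:** Fix an even $\ell\ge2$ and an integer $R\ge1$. For $i=1,\dots,\ell$, take a tree with pathwidth $2iR$ and more than $8\ell R+2$ variables. (A tree can be enlarged without changing its pathwidth by attaching a path to a variable of an end bag.) Add $(\ell-i)R$ universal variables to the $i$-th tree, and let $H$ be the disjoint union of the results. For $|B|=q^\beta$ with $1\le\beta\le2\ell R$, put

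$$\Phi(\beta)=\beta+1+\max_{1\le i\le\ell}\big\{(\ell-i)R+\min\{\beta,2iR\}\big\}.$$

Then

$$\Phi(\beta)-\log_2(8\beta+4)\le\log_qW\le\Phi(\beta).$$

For the lower bound, restrict a decomposition to one component and apply Lemma 5 and Theorem 3(c). For the upper bound, give each component the better of the two decompositions used in Theorem 3(c), with its universal variables added to all bags. Chain these together at their leaves. The bounds on their charges remain valid when a leaf acquires degree two.

For $1\le i<\ell$, the function $\Phi$ has slope one on $[2iR,(2i+1)R]$ and slope two on $[(2i+1)R,(2i+2)R]$. For large $R$ the error term is negligible relative to the lengths of these intervals. So the optimal effort on one graph can alternate arbitrarily often between nearly linear and nearly quadratic growth in $|B|$.

At $\beta=\ell R$ one has $\Phi=\frac52\beta+1$. Since $\mathrm{pw}(H)=2\ell R$ and $\mathrm{tw}(H)=(\ell-1)R+1$, the bounds in (9) have exponents $3\beta+1$ and $3\beta-R+2$. Both exceed $W$ by a factor of at least $|B|^{1/2-1/\ell}$.

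## V. Conclusions

For every interaction graph and all sizes of the domain and the budget axis, problem (2) determines the optimal effort of pure DP up to a factor polynomial in $m+n$. A budget changes the classical secondary optimization problem in one way: each neighbor of a bag beyond the first costs a factor $|B|$.

The lower bound concerns worst-case resource functions and arbitrary cost tables. It does not cover special cases with more structure, such as the time lag constraints of appliance scheduling in [1]. Nor does it cover algorithms that are not pure, such as those based on subquadratic $(\min,+)$ convolution [13]. The exponent 303 has not been optimized, and the true dependence on $n$ in (3) is left open.

## Appendix

This appendix proves Lemma 4. The argument is of inverse Littlewood–Offord type. It uses Odlyzko's observation [14] and the Fourier method of Halász [15]. The count in Case 2 was suggested by the bound on binary scalar products in [16], although that bound is not used.

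The case $p=1$ is trivial, so let $p$ be an odd prime. Choose all values $g_j(c)$ independently and uniformly in $\mathbb F_p$, and choose $x\in C^V$ uniformly. Fix $P\subseteq V$ with $h=|P|\ge1$, and put

$$\mu=\max\{1,q^h/p\},\qquad N=K\mu,\qquad A=A_P(x),\qquad r=\lceil h/100\rceil.$$

It will be shown that

$$\Pr[\,|A|>N\,]\le2(8n)^{-h}\le(4n)^{-h}.\tag{10}$$

Summing over nonempty $P$ bounds the probability that $x$ is not regular by $(1+\frac1{4n})^n-1<\frac12$. The empty set always satisfies (7), so the lemma follows.

Identify $y\in C^P$ with the 0/1 vector in $\mathbb F_p^{P\times C}$ that has ones at the positions $(j,y_j)$. Call these vectors *points*, and write $x$ also for the point $x_P$. Two facts are used throughout.

- Modulo $p$, the map $\sigma_P$ is a uniformly random linear functional. So $d$ linearly independent points all receive the same value with probability $p^{1-d}$.
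- A subspace of dimension $d$ contains at most $2^d$ vectors with 0/1 coordinates, since some $d$ coordinates determine its elements [14].

The event $|A|>N$ is split into two cases.

**Case 1:** *Every subspace of dimension at most $r$ containing $x$ contains at most $N/2$ points of $A$.*

Choosing points one at a time gives at least $(N/2)^r$ sequences $y_1,\dots,y_r\in A$ such that $x,y_1,\dots,y_r$ are independent. The expected number of such sequences is at most $(q^h/p)^r\le\mu^r$. By Markov's inequality, this case has probability at most $(2/K)^r\le(8n)^{-h}$.

**Case 2:** *Some subspace of dimension at most $r$ containing $x$ contains more than $N/2$ points of $A$.*

Then $2^r>N/2$, so $r\ge2$. It follows that $h>100$ and $r\le h/50$. Choose a basis $y_1=x,y_2,\dots,y_d$ for the span of those points from among them, where $d\le r\le n$. Let $t\ge1$ be the largest integer with $n^32^{5t}\le N/2$. Then

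$$2^{5t}>\frac{K\mu}{64n^3}.\tag{11}$$

Call an independent sequence of points $(y_1,\dots,y_d)$ *degenerate* if there is a $t\times d$ matrix $M$ over $\mathbb F_p$ with the following two properties:

(i) for every row $v$ of $M$, the vector $\sum_iv_iy_i$ is a point;

(ii) there are four disjoint sets of $t$ columns, each forming an invertible submatrix.

This notion does not involve the $g_j$.

*The chosen basis is degenerate.* Let $\mathcal U\subseteq\mathbb F_p^d$ consist of the coefficient vectors of the points in its span. Then $|\mathcal U|>d^32^{5t}$, and a subspace of dimension $k$ contains at most $2^k$ members of $\mathcal U$.

Suppose that $s<t$ rows have been chosen from $\mathcal U$, together with disjoint column sets $D_1,\dots,D_4$ of size $s$ giving invertible submatrices. Let $D$ be their union. For each triple in $\{1,\dots,d\}^3$, consider the span of the chosen rows, the unit vectors indexed by $D$ and the unit vectors indexed by the triple. These $d^3$ subspaces have dimension at most $5s+3\le5t$. So some $v\in\mathcal U$ lies in none of them.

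For each $l\in\{1,\dots,4\}$, subtract a combination of the chosen rows from $v$ so that the result vanishes on $D_l$. By the choice of $v$, the result has at least four nonzero coordinates outside $D$. Select one such coordinate for each $l$, all four distinct, and add it to $D_l$. With $v$ as a new row, the four enlarged submatrices are invertible. Repeating this constructs $M$.

*Degenerate sequences are rare.* Let $y_1,\dots,y_d$ now be independent uniform samples from $C^P$, where $d\le r$. If they are linearly independent, then so are their restrictions to some set $Q\subseteq P$ of at most $d$ variables. There are at most $2^h$ choices of $Q$. Fix one, and condition on values on $Q$ with linearly independent restrictions. By (i), each row of $M$ must combine these restrictions into a 0/1 vector. This leaves at most $2^d$ possible rows and $2^{dt}$ possible matrices. Fix one such $M$ satisfying (ii).

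Let $C'\subset C$ have $\lfloor q/2\rfloor$ elements. For a variable $j\in P\setminus Q$, let $\xi_i$ indicate whether $y_i$ gives $j$ a value in $C'$. The $\xi_i$ are independent Bernoulli variables with mean $\alpha\in[\frac13,\frac12]$. Summing the coordinates $(j,c)$ with $c\in C'$ shows that (i) requires $M\xi\in\{0,1\}^t$.

Let $\omega$ be a primitive complex $p$-th root of unity, and put $\varphi(\tau)=\mathbb E\,\omega^{\tau\xi_1}$. Let $M_i$ be the $i$-th column of $M$, and let $\theta\in\mathbb F_p^t$ and $\tau\in\mathbb F_p$ be uniform. For any $\zeta\in\mathbb F_p^t$, Fourier inversion, the bound $|\varphi|\le1$ and Hölder's inequality give

$$\Pr[M\xi=\zeta]\le\mathbb E_\theta\prod_{i=1}^d|\varphi(\theta\cdot M_i)|\le\prod_{l=1}^4\Big(\mathbb E_\theta\prod_{i\in D_l}|\varphi(\theta\cdot M_i)|^4\Big)^{1/4}=\big(\mathbb E_\tau|\varphi(\tau)|^4\big)^t.$$

Here $D_1,\dots,D_4$ are the column sets in (ii). The equality holds because each $(\theta\cdot M_i)_{i\in D_l}$ is uniform. Put $\nu=\alpha(1-\alpha)\in[\frac29,\frac14]$. Since $p\ge3$,

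$$\mathbb E_\tau|\varphi(\tau)|^4=\Pr[\xi_1+\xi_2=\xi_3+\xi_4]=1-4\nu+6\nu^2\le\tfrac{11}{27}.$$

Hence $M\xi\in\{0,1\}^t$ has probability at most $(22/27)^t$. These events are independent for the variables in $P\setminus Q$, of which there are at least $h-d$. As $d\le h/50$, the fraction of sequences that are degenerate is at most

$$2^h\Big(2^d\big(\tfrac{22}{27}\big)^{h-d}\Big)^t\le2^h\,2^{-ht/4}.\tag{12}$$

*Conclusion of Case 2.* A fixed degenerate sequence satisfies $y_1=x$ and $y_2,\dots,y_d\in A$ with probability $q^{-h}p^{1-d}$. There are $q^{hd}$ sequences of length $d$. By (12) and (11), Case 2 has probability at most

$$\sum_{d=1}^r\Big(\frac{q^h}{p}\Big)^{d-1}2^h2^{-ht/4}\le4^h\mu^{h/50}\Big(\frac{64n^3}{K\mu}\Big)^{h/20}\le(8n)^{-h}.$$

The last inequality uses $\mu\ge1$ and $K\ge64n^3(32n)^{20}$. Together with Case 1, this proves (10). ■
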